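\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newcommand{\bm}[1]{\boldsymbol{\mathbf{#1}}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Oh}{\mathcal{O}}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{On the covariance of the log-average periodogram for Gaussian processes: a short derivation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We give a short, self-contained proof of the formula of \citet{kk2023} for the covariance of the log-average periodogram of a stationary Gaussian process. The proof rests on an elementary two-sided bound for the covariance of the logarithms of the squared norms of two Gaussian vectors. It controls the relative error uniformly over all pairs of frequency bins and uses no hypergeometric transformations or orthogonal expansions.
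\end{abstract}

\section{Introduction}\label{sec:1}

Averaging the periodogram over a few neighbouring frequencies and taking logarithms turns spectral estimation into a regression problem with a nearly constant noise level. This note concerns the covariance of that noise. Let $\bm y=(y_1,\dots,y_k)^\top$, $k\ge2$, be a stretch of a real, zero mean, stationary Gaussian process. Put $\theta_s=\pi(s-1)/(k-1)$ and let $\bm D$ be the matrix of the discrete cosine transform (DCT I),
\[
D_{sn}=c_sc_n\sqrt{\frac{2}{k-1}}\,\cos[(n-1)\theta_s],\qquad s,n=1,\dots,k,
\]
where $c_1=c_k=2^{-1/2}$ and $c_s=1$ otherwise. This matrix is symmetric and orthogonal \citep{strang1999}. The spectral components are $(Y_1,\dots,Y_k)^\top=\bm{Dy}$.\footnote{The componentwise formula (1) of \citet{kk2023} differs from $\bm{Dy}$ by a constant factor and by the sign of the term in $y_k$. We use the matrix $\bm D$, in terms of which their result is stated.} They are grouped into $T=\lfloor k/m\rfloor$ bins $\bm Y_j=(Y_{(j-1)m+1},\dots,Y_{jm})^\top$, and the log-average periodogram is
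\[
Y_j^*=\log\bigl(|\bm Y_j|^2/m\bigr),\qquad j=1,\dots,T,
\]
where $|\cdot|$ is the Euclidean norm.

\citet{ephraim2005} computed the covariance of the log-periodogram without averaging. With averaging, upper bounds for the covariance go back at least to \citet{moulines1999}, and an asymptotic formula was given by \citet{kk2023}. Their derivation approximates the joint moment generating function of $Y_j^*$ and $Y_{j'}^*$. It uses conditioning, non-central chi-squared moments, three Taylor expansions in eigenvalues, several hypergeometric identities and analytic continuation. The approximation is then differentiated together with its error term. This last step is delicate, because for $j\ne j'$ the covariance is of smaller order than the bound on that error.

We bound the covariance directly, from above and below, by multiples of the same quantity. The starting point is Frullani's integral for the logarithm, in the covariance form given by \citet[eq.~(25)]{merhav2020}. The closest uses of this device that we know are by \citet[Appendix~A]{zhu2026}, for two complex Gaussian variables, and by \citet{xu2026}, for logarithms of averaged Gaussian squares. For two standard Gaussian vectors whose cross-covariance is a multiple of the identity, \citet[Prop.~3.2 and Lemma~5.2]{zhao2026} obtains the series in (\ref{series}) below from the bivariate gamma law of \citet{kibble1941}, and isolates its leading term by Wiener chaos. The periodogram requires general covariance blocks. We handle them by writing a Gaussian function as an average of cosines, a classical device that here reduces the problem to a scalar inequality for $\cosh x-1$. The resulting bound, Lemma~\ref{lem:gauss}, is the new ingredient.

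\section{Main result}\label{sec:2}

Let $\bm\Sigma=[\sigma_{n-l}]_{n,l=1}^k$ be the covariance matrix of $\bm y$, where $\sigma_n=(2\pi)^{-1}\int_{-\pi}^\pi f(x)e^{\mathrm inx}\dd x$ and the spectral density $f$ is even. The spectral components have covariance matrix $\bm\Omega=[\omega_{st}]=\bm{D\Sigma D}$. Write $\bm\Omega_{j,j'}=\Cov(\bm Y_j,\bm Y_{j'})$ for its blocks and set
\[
\bar{\bm\Omega}_{j,j'}=\bm\Omega_{j,j}^{-1}\bm\Omega_{j,j'}\bm\Omega_{j',j}\bm\Omega_{j',j'}^{-1}.
\]
If $m$ does not divide $k$, the remaining components may also be added to the last bin. To cover this convention, let $m_j<2m$ denote the size of bin $j$ and put $Y_j^*=\log(|\bm Y_j|^2/m_j)$. If $m_T>m$, then for $j<T$ we define, as in \citet{kk2023},
\[
\bar{\bm\Omega}_{j,T}=\bar{\bm\Omega}_{T,j}^\top=\bm\Omega_{j,j}^{-1}\bm\Omega_{j,T}\bm\Omega_{T,T}^{-1}\bm\Omega_{T,j}.
\]

The assumptions are
\begin{align}
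&|f(x)-f(x')|\le L|x-x'|^\alpha\quad\text{for some $L>0$ and $0<\alpha\le1$},\tag{A1}\label{A1}\\
&0<\epsilon\le f\le M<\infty.\tag{A2}\label{A2}
\end{align}
Any higher H\"older smoothness implies (\ref{A1}) with $\alpha=1$. With $(a)_n=a(a+1)\cdots(a+n-1)$, define for $0\le\tau\le1$
\begin{equation}\label{series}
G_m(\tau)=\sum_{n=1}^\infty\frac{n!\,\tau^n}{(m/2)_n\,n^2}=\frac{2\tau}{m}\,{}_3F_2(1,1,1;2,m/2+1;\tau).
\end{equation}
The second expression is the same series with its index shifted by one.

\begin{theorem}
Assume (\ref{A1}) and (\ref{A2}), fix $m$, and put $r_k=\log(k)k^{-\alpha}$. If all bins have size $m$, then as $k\to\infty$, uniformly in $j,j'=1,\dots,T$,
\begin{equation}\label{rescov}
\Cov(Y_j^*,Y_{j'}^*)=G_m\bigl(\tr(\bar{\bm\Omega}_{j,j'})/m\bigr)\,[1+\Oh(r_k)].
\end{equation}
If the last bin is enlarged, the same holds with $G_{m_j}\bigl(\tr(\bar{\bm\Omega}_{j,j'})/m_{j'}\bigr)$ as the first factor on the right.
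\end{theorem}

Formula (\ref{rescov}) is the main result of \citet{kk2023}, where the error is stated as $o(1)$. The adjustment for an enlarged last bin is not made there, but it is necessary. The proof shows that without it the formula for $j<j'=T$ would be too large by the factor $m_T/m$.

\section{Derivation of the covariance formula}\label{sec:3}

We first prove the Gaussian inequality, then show that $\bm\Omega$ is nearly diagonal, and finally combine the two. The Frobenius norm is denoted by $\|\cdot\|_F$, the spectral norm by $\|\cdot\|_2$ and the identity matrix by $\bm I$.

\begin{lemma}\label{lem:gauss}
Let $\bm X\in\mathbb R^p$ and $\bm Z\in\mathbb R^q$ be jointly Gaussian with zero mean and covariance matrix
\[
\bm\Lambda=\begin{bmatrix}\bm A&\bm C\\ \bm C^\top&\bm B\end{bmatrix},
\]
whose eigenvalues lie in $[\lambda_-,\lambda_+]\subset(0,\infty)$. Then
\[
\frac{2\|\bm C\|_F^2}{pq\,\lambda_+^2}\le\Cov\bigl(\log|\bm X|^2,\log|\bm Z|^2\bigr)\le\frac{2\|\bm C\|_F^2}{pq\,\lambda_-^2}.
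\]
\end{lemma}

\begin{proof}
Each logarithm differs from the logarithm of a chi-squared variable by a bounded term, so it is square integrable. Let $(\bm X',\bm Z')$ be an independent copy of $(\bm X,\bm Z)$. Frullani's integral gives
\[
\log|\bm X|^2-\log|\bm X'|^2=\int_0^\infty\bigl(e^{-a|\bm X'|^2/2}-e^{-a|\bm X|^2/2}\bigr)\frac{\mathrm da}{a},
\]
and likewise for $\bm Z$. Multiply the two identities, take expectations and divide by two. Each integrand has constant sign in its variable of integration, so Fubini's theorem applies and
\begin{equation}\label{frullani}
\Cov\bigl(\log|\bm X|^2,\log|\bm Z|^2\bigr)=\int_0^\infty\!\!\int_0^\infty h(a,b)\,\frac{\mathrm da\dd b}{ab},
\end{equation}
where $h(a,b)=\Cov(e^{-a|\bm X|^2/2},e^{-b|\bm Z|^2/2})$.

Let $\bm u\sim\mathcal N_p(0,a\bm I)$ and $\bm v\sim\mathcal N_q(0,b\bm I)$ be independent of each other and of $(\bm X,\bm Z)$. Then $e^{-a|\bm X|^2/2}=E_{\bm u}\cos(\bm u^\top\bm X)$ and $e^{-b|\bm Z|^2/2}=E_{\bm v}\cos(\bm v^\top\bm Z)$. Put $S=\bm u^\top\bm{Au}+\bm v^\top\bm{Bv}$ and $x=\bm u^\top\bm{Cv}$. Given $\bm u$ and $\bm v$, the Gaussian variables $\bm u^\top\bm X\pm\bm v^\top\bm Z$ have variances $S\pm2x$. The product formula for cosines therefore shows that $\cos(\bm u^\top\bm X)$ and $\cos(\bm v^\top\bm Z)$ have conditional covariance $\frac12(e^{-S/2-x}+e^{-S/2+x})-e^{-S/2}$. Hence
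\begin{equation}\label{cosh}
h(a,b)=E\bigl[e^{-S/2}(\cosh x-1)\bigr].
\end{equation}
Both $S+2x$ and $S-2x$ lie between $\lambda_-N$ and $\lambda_+N$, where $N=|\bm u|^2+|\bm v|^2$. Since $x^2/2\le\cosh x-1\le e^{|x|}x^2/2$, it follows that
\begin{equation}\label{sandwich}
\tfrac12x^2e^{-\lambda_+N/2}\le e^{-S/2}(\cosh x-1)\le\tfrac12x^2e^{-\lambda_-N/2}.
\end{equation}
For $\lambda>0$ we have $E[\bm u\bm u^\top e^{-\lambda|\bm u|^2/2}]=a(1+\lambda a)^{-p/2-1}\bm I$, and similarly for $\bm v$. Thus
\[
E\bigl[\tfrac12x^2e^{-\lambda N/2}\bigr]=\tfrac12\|\bm C\|_F^2\,ab\,(1+\lambda a)^{-p/2-1}(1+\lambda b)^{-q/2-1}.
\]
The integral of this expression against $\mathrm da\dd b/(ab)$ is $2\|\bm C\|_F^2/(pq\lambda^2)$. Taking $\lambda=\lambda_\pm$ and using (\ref{frullani})--(\ref{sandwich}) proves the lemma.
\end{proof}

The next estimate is contained in Lemma~1 of \citet{kk2024}. We include a proof, by the usual Dirichlet kernel argument, to keep the derivation self-contained.

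\begin{lemma}\label{lem:dct}
Under (\ref{A1}), $|\omega_{st}-f(\theta_s)\delta_{st}|\le32\pi L(1+\log k)k^{-\alpha}$ for all $s,t$.
\end{lemma}

\begin{proof}
Let $P_s(x)=\sum_{n=1}^kD_{sn}e^{\mathrm i(n-1)x}$. Since $\bm D$ is orthogonal, the $P_s$ are orthonormal for $\mathrm dx/(2\pi)$ on $[-\pi,\pi]$, and so
\begin{equation}\label{omega}
\omega_{st}-f(\theta_s)\delta_{st}=\frac1{2\pi}\int_{-\pi}^\pi[f(x)-f(\theta_s)]P_s(x)\overline{P_t(x)}\dd x.
\end{equation}
The modulus of the integrand is even, so let $0\le x\le\pi$. Then
\[
\sin\frac{x+\theta_s}2\ge\Bigl|\sin\frac{x-\theta_s}2\Bigr|\ge\frac{|x-\theta_s|}\pi .
\]
Hence both geometric sums $\sum_{n=0}^{k-1}e^{\mathrm in(x\pm\theta_s)}$ are bounded in modulus by $K_s(x)=\min(k,\pi/|x-\theta_s|)$. The weights $c_1,c_k$ change their average by at most $1\le K_s(x)$, so $|P_s|\le4k^{-1/2}K_s$. Moreover, $K_s(x)\le k^{1-\alpha}(\pi/|x-\theta_s|)^\alpha$. Therefore
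\begin{equation}\label{kernel}
|f(x)-f(\theta_s)|K_s(x)\le\pi Lk^{1-\alpha},\qquad\int_0^\pi K_t(x)\dd x\le2\pi(1+\log k).
\end{equation}
Inserting these bounds into (\ref{omega}) gives the claim.
\end{proof}

\begin{proof}[Proof of the theorem]
Write $p=m_j$ and $q=m_{j'}$. Divide each $\bm Y_j$ by $f(\theta_s)^{1/2}$, where $s$ is the first index in bin $j$. This changes neither $\Cov(Y_j^*,Y_{j'}^*)$ nor $\bar{\bm\Omega}_{j,j'}$. Within a bin $f$ varies by $\Oh(k^{-\alpha})$, and $f\ge\epsilon$. By Lemma~\ref{lem:dct}, any one or two rescaled bins therefore have covariance matrix $\bm I+\Oh(r_k)$. This holds entrywise and, as the dimension is less than $3m$, also in spectral norm. All constants depend only on $m,\alpha,L,\epsilon$.

We need two properties of the series. Let $\psi_1(z)=(\log\Gamma)''(z)=\sum_{l\ge0}(z+l)^{-2}$ be the trigamma function. Since $(n-1)!/(p/2)_n=\int_0^1(1-z)^{n-1}z^{p/2-1}\dd z$,
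\begin{equation}\label{one}
G_p(1)=\int_0^1\frac{-\log z}{1-z}\,z^{p/2-1}\dd z=\psi_1(p/2).
\end{equation}
The coefficients of $G_p$ are positive and the first is $2/p$, so for $0\le\tau\le1$
\begin{equation}\label{zero}
2\tau/p\le G_p(\tau)\le2\tau/p+\psi_1(p/2)\tau^2.
\end{equation}

\emph{Case $j=j'$.} Here $\bar{\bm\Omega}_{j,j}=\bm I$. The rescaled bin is $\bm A^{1/2}\bm\xi$ with $\bm\xi\sim\mathcal N_p(0,\bm I)$ and $\bm A=\bm I+\Oh(r_k)$. Thus $\log|\bm A^{1/2}\bm\xi|^2-\log|\bm\xi|^2$ is bounded by a deterministic $\Oh(r_k)$. The cumulant generating function of $\log|\bm\xi|^2$ is $z\log2+\log\Gamma(p/2+z)-\log\Gamma(p/2)$, so its variance is $\psi_1(p/2)$. The triangle inequality for standard deviations and (\ref{one}) give $\Var(Y_j^*)=G_p(1)[1+\Oh(r_k)]$.

\emph{Case $j\ne j'$.} Apply Lemma~\ref{lem:gauss} to the two rescaled bins, with $\lambda_\pm=1+\Oh(r_k)$. It gives
\begin{equation}\label{lead}
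\Cov(Y_j^*,Y_{j'}^*)=\frac{2\|\bm C\|_F^2}{pq}\,[1+\Oh(r_k)].
\end{equation}
The trace of $\bar{\bm\Omega}_{j,j'}$ is the Frobenius inner product of $\bm A^{-1}\bm C$ with $\bm B^{-1}\bm C$ if $p=q$, and with $\bm{CB}^{-1}$ if $p\ne q$. Each of these three matrices is within $\Oh(r_k)\|\bm C\|_F$ of $\bm C$ in Frobenius norm. Hence
\[
\tau:=\tr(\bar{\bm\Omega}_{j,j'})/q=q^{-1}\|\bm C\|_F^2\,[1+\Oh(r_k)].
\]
In particular, $\tau=\Oh(r_k^2)$, and $\tau\ge0$ for large $k$. By (\ref{zero}), $G_p(\tau)$ is also of the form (\ref{lead}), which completes the proof. If $\bm C=0$, both sides of the formula vanish.
\end{proof}

\section{Application}\label{sec:4}

Lemma~\ref{lem:gauss} does not require the correlations to be small, so it also gives finite-sample bounds. Let all bins have size $m$, and let $\bm W$ be the covariance matrix of $(Y_1^*,\dots,Y_T^*)$. Under (\ref{A2}) the eigenvalues of $\bm\Sigma$ lie in $[\epsilon,M]$, and so do those of every principal submatrix of $\bm\Omega$. Thus, for all $k$ and $m$ and without any smoothness of $f$,
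\begin{equation}\label{finite}
\frac{2\|\bm\Omega_{j,j'}\|_F^2}{m^2M^2}\le W_{jj'}\le\frac{2\|\bm\Omega_{j,j'}\|_F^2}{m^2\epsilon^2},\qquad j\ne j'.
\end{equation}

These bounds can be summed along a row. Assume (\ref{A1}) as well and fix $m$. Bessel's inequality applied to (\ref{omega}) gives
\begin{equation}\label{bessel}
\sum_{t=1}^k[\omega_{st}-f(\theta_s)\delta_{st}]^2\le\frac1{2\pi}\int_{-\pi}^\pi[f(x)-f(\theta_s)]^2|P_s(x)|^2\dd x.
\end{equation}
On $[0,\pi]$ we have $|P_s|^2\le16K_s^2/k$. Bound one factor $|f-f(\theta_s)|K_s$ by (\ref{kernel}) and the other by the integrable function $\pi L|x-\theta_s|^{\alpha-1}$. This shows that (\ref{bessel}) is $\Oh(k^{-\alpha})$. By (\ref{finite}), $\sum_{j'\ne j}|W_{jj'}|=\Oh(k^{-\alpha})$ uniformly in $j$. The spectral norm of a symmetric matrix is at most its largest absolute row sum, so together with the case $j=j'$ of the theorem we obtain
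\[
\|\bm W-\psi_1(m/2)\bm I\|_2=\Oh(r_k).
\]
Consequently, every linear statistic $\sum_jw_jY_j^*$, such as a cepstral coefficient or a regression estimate, has variance $\psi_1(m/2)\sum_jw_j^2\,[1+\Oh(r_k)]$, uniformly in the weights.

\section{Discussion}\label{sec:5}

The derivation is short because the approximation uses only two features of the series $G_m$: its value at $1$ for the variances, and its slope at $0$ for the covariances. The other terms can be recovered from the same integral. If $p=q=m$, $\bm A=\bm B=\bm I$ and $\bm C=\rho\bm I$ with $|\rho|<1$, then (\ref{cosh}) becomes
\[
h(a,b)=[(1+a)(1+b)-\rho^2ab]^{-m/2}-[(1+a)(1+b)]^{-m/2}.
\]
Expanding in $\rho^2$ and integrating term by term in (\ref{frullani}) gives exactly $G_m(\rho^2)$, in agreement with \citet{zhao2026}.

H\"older continuity is needed only for the rate. In (\ref{bessel}), $|P_s|^2/(2\pi)$ is a probability density whose mass at distance more than $\delta$ from $\pm\theta_s$ is at most $16\pi^2/(k\delta^2)$. If $f$ is merely continuous, (\ref{bessel}) therefore tends to zero uniformly in $s$. Using this in place of Lemma~\ref{lem:dct} proves (\ref{rescov}), with $o(1)$ in place of $\Oh(r_k)$, for every continuous positive spectral density.

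\end{document}
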